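# THE CONSTRAINED GAUSS–NEWTON METHOD AT NONISOLATED SOLUTIONS: SUPERLINEAR CONVERGENCE, AND AN EXACT ROBUSTNESS CRITERION FOR ANALYTIC SYSTEMS ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the unregularized Gauss–Newton method with minimal-norm steps for an equation on a closed convex set. Izmailov and Solodov proved its local superlinear convergence under semistability and hemistability, which force the solution to be isolated. For mappings with a Hölder-continuous derivative, we obtain the same Q-order under a condition of regularity along a subspace. This condition allows nonisolated solutions, Jacobians of varying rank, and inconsistent linearized systems. It contains semistability and Robinson's constraint qualification as extreme cases, and hemistability is not assumed. On a polyhedron, it suffices that the Jacobian have constant rank on the span of one face of the tangent cone. For analytic mappings on polyhedra, this rank condition is exact: it holds if and only if the method converges locally under small relative errors in the residual, with total displacement of the order of the initial residual. We also show that semistability cannot simply be replaced by the constrained error bound.

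**Key words:** constrained equation; Gauss–Newton method; nonisolated solutions; constant rank; hemistability; superlinear convergence.
**AMS subject classifications.** 65J15, 49M15, 90C30.

## 1 Introduction

Let $\Phi:\mathbb R^p\to\mathbb R^q$ be smooth, and let $P\subset\mathbb R^p$ be closed and convex. Our subject is the system

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

whose solution set is denoted by $U$. Given $u\in P$ and $b\in\mathbb R^q$, let $v(u,b)$ be the minimal-norm solution, when it exists, of the problem

$$\text{minimize}\quad \tfrac12\|\Phi(u)+b+\Phi'(u)v\|^2\quad\text{subject to}\quad u+v\in P. \tag{1.2}$$

We analyze the iteration

$$u^{k+1}=u^k+v(u^k,b^k),\qquad \|b^k\|\le\eta_k\|\Phi(u^k)\|. \tag{1.3}$$

With $b^k=0$, this is the *exact constrained Gauss–Newton method*. The vectors $b^k$ model relative errors in the residual, in the spirit of [7].

Izmailov and Solodov [12, Theorem 4.1] showed that the exact method converges locally with Q-order $1+\tau$ if $\Phi'$ is Hölder-continuous with exponent $\tau$ and the solution is semistable and hemistable. Such a solution is isolated. For constrained systems with nonisolated solutions, they turn to the projected variant of the method, whose rate is in general only linear [12, Section 5].

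Two other lines of work on unregularized iterations allow nonisolated solutions. One assumes that the Jacobian has constant rank and that there are no constraints [4, 6]. The other concerns convex inclusions, under Robinson's condition or its relaxations [18, 5, 16]. Its assumptions make the linearized system solvable at every iterate, which may fail even near a semistable solution. If the subproblem is modified, as in the Levenberg–Marquardt and LP-Newton methods, then the constrained error bound alone gives fast convergence [14, 3, 8]. For (1.2) it does not, as Example 5.1 shows.

This paper has two main results. Theorem 3.1 gives the Q-order $1+\tau$ for any closed convex $P$, at solutions that are *regular along a subspace* $L$. The choice $L=\{0\}$ yields [12, Theorem 4.1] without hemistability. The largest choice of $L$ covers Robinson's condition and the unconstrained constant rank case. Intermediate choices cover problems to which none of these theories applies (Example 3.1).

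For polyhedral $P$ and a canonical $L$, our condition reduces to the *constant rank of the subspace component* (CRSC) of [2], required here only at points of $P$. CRSC was introduced as a constraint qualification and is known to imply an error bound [2, 15]. A conic version appears in [1]. Theorem 4.1 shows that, for analytic $\Phi$ and polyhedral $P$, CRSC is both necessary and sufficient for robust local convergence of (1.3). We are not aware of an earlier analysis of (1.2) under CRSC, or of a converse of this kind. Necessity is not claimed for nonpolyhedral sets.

Section 2 introduces the conditions. Sections 3 and 4 prove sufficiency and necessity, respectively. Section 5 examines the assumptions through examples.

Norms are Euclidean, $B(u,\delta)$ is a closed ball, and $B_L(z,\delta)=B(z,\delta)\cap L$. The contingent cone to a set $S$ at $u$ is $T_S(u)$. Given a subspace $L$, we write $x_\perp$ for the orthogonal projection of $x$ onto $L^\perp$. The letter $C$ denotes positive constants that may change from line to line.

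## 2 Preliminaries

Fix $\bar u\in U$. As in [12, Theorem 4.1], we assume that $\Phi$ is differentiable near $\bar u$ and that, for some $\tau>0$,

$$\Phi'(u^1)-\Phi'(u^2)=O(\|u^1-u^2\|^\tau)\quad\text{as } u^1,u^2\in P\text{ tend to }\bar u. \tag{2.1}$$

Set $A=\Phi'(\bar u)$ and $T=T_P(\bar u)$. By [12, Theorem 2.2], semistability of $\bar u$ is equivalent to

$$T\cap\ker A=\{0\}. \tag{2.2}$$

Its natural counterparts for nonisolated solutions are the *constrained error bound*

$$\operatorname{dist}(u,U)=O(\|\Phi(u)\|)\quad\text{as } u\in P\text{ tends to }\bar u, \tag{2.3}$$

and the *Abadie condition*

$$T\cap\ker A=T_U(\bar u). \tag{2.4}$$

Hemistability means that $v(u,0)$ exists for $u\in P$ near $\bar u$ and tends to $0$ as $u\to\bar u$. The following version allows errors.

**Definition 2.1** A solution $\widehat u$ is *robustly hemistable* if there is $\eta>0$ such that $v(u,b)$ exists for $u\in P$ near $\widehat u$ and $\|b\|\le\eta\|\Phi(u)\|$, and tends to $0$ as $u\to\widehat u$, uniformly in such $b$.

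**Definition 2.2** The solution $\bar u$ is *regular along* a linear subspace $L\subset\mathbb R^p$ if the following hold.

(R1) $\ker A\cap\operatorname{cl}(T+L)\subset L$.

(R2) There are $z\in L\cap\ker A$ and $\rho>0$ such that $\bar u+B_L(z,2\rho)\subset P$.

(R3) $\dim\Phi'(u)L=\dim AL$ for all $u\in P$ near $\bar u$.

(R4) There are $\ell>0$ and a neighborhood $\mathcal O$ of $\bar u$ such that

$$\operatorname{dist}(u,P\cap(w+L))\le\ell\|u_\perp-w_\perp\|\quad\forall\,u\in P\cap\mathcal O,\ \forall\,w\in P.$$

Condition (R1) is semistability modulo $L$, while (R2) and (R3) concern the behavior along $L$. Condition (R4) involves only $P$ and $L$: the sections of $P$ parallel to $L$ must vary in a Lipschitzian way.

For polyhedral $P$ there is a canonical subspace. Write $T=\{x\mid\langle g_i,x\rangle\ge0,\ i\in I\}$ with $I$ finite, and set

$$I_0=\{i\in I\mid\langle g_i,x\rangle=0\ \ \forall\,x\in T\cap\ker A\},\qquad \bar L=\{x\mid\langle g_i,x\rangle=0,\ i\in I_0\}.$$

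Thus $\bar L$ is the span of the smallest face of $T$ containing $T\cap\ker A$. It can be found by linear programming. The CRSC condition takes the form

$$\dim\Phi'(u)\bar L=\dim A\bar L\quad\text{for all } u\in P\text{ near }\bar u. \tag{2.5}$$

**Proposition 2.1** *Assume (2.1).*

*(a) The solution $\bar u$ is regular along $\{0\}$ if and only if it is semistable.*

*(b) If Robinson's condition $0\in\operatorname{int}A(P-\bar u)$ holds, then $\bar u$ is regular along $\operatorname{span}(P-\bar u)$.*

*(c) If $P$ is polyhedral, then (R1), (R2) and (R4) hold with $L=\bar L$. Hence $\bar u$ is regular along $\bar L$ if and only if (2.5) holds.*

**Proof.** For $L=\{0\}$, (R1) is (2.2), and the other conditions are trivial.

For $L=\operatorname{span}(P-\bar u)$, (R1) and (R4) are trivial. Robinson's condition gives $AL=\mathbb R^q$, and hence (R3). It also gives (R2), because linear mappings commute with taking relative interiors of convex sets [20, Theorem 6.6].

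For (c), take $z$ in the relative interior of $T\cap\ker A$. Then $z\in\bar L$ and $\langle g_i,z\rangle>0$ for $i\in I\setminus I_0$, so a small multiple of $z$ satisfies (R2). If $\langle g_i,x\rangle\ge0$ for all $i\in I_0$, then $x+Rz\in T$ for large $R$. Therefore

$$T+\bar L=\{x\mid\langle g_i,x\rangle\ge0,\ i\in I_0\}. \tag{2.6}$$

If also $Ax=0$, then $x+Rz\in T\cap\ker A\subset\bar L$, which proves (R1).

By Hoffman's lemma [11], the distance to the nonempty solution set of a linear system of equalities and inequalities is at most a constant times the residual, with a constant independent of the right-hand side. Applied to the system $x\in P$, $x_\perp=w_\perp$, this gives (R4). ∎

## 3 Convergence under regularity along a subspace

In the three lemmas below, (2.1) holds and $\bar u$ is regular along $L$. We translate the origin so that $\bar u=0$; then $P\subset T$. Scaling $z$ and $\rho$ down, we may assume that $B_L(z,2\rho)\subset P\cap\mathcal O$.

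Let $\Pi(u)$ be the orthogonal projector onto $(\Phi'(u)L)^\perp$, and let $\Pi=\Pi(0)$. By (R3), $\Pi(u)\to\Pi$ as $u\in P$ tends to $0$. Also by (R3), there is $\gamma>0$ such that, for $u\in P$ near $0$, each $y\in\Phi'(u)L$ has a preimage in $L$ of norm at most $\|y\|/\gamma$.

Consider the closed convex cone $K=\operatorname{cl}(T+L)\cap L^\perp$. It contains $x_\perp$ for every $x\in T$. We have

$$K\cap\ker(\Pi A)=\{0\}. \tag{3.1}$$

Indeed, if $x\in K$ and $Ax=A\xi$ with $\xi\in L$, then $x-\xi\in L$ by (R1), and so $x=0$. Since $\Pi(u)\Phi'(u)$ vanishes on $L$, compactness of the unit sphere in $K$ gives $c>0$ such that

$$\|\Pi(u)\Phi'(u)w\|\ge c\|w_\perp\|\quad\text{for all } w\in P\text{ and all } u\in P\text{ near }0. \tag{3.2}$$

The first lemma uses the convexity argument familiar from Robinson's stability theory [19].

**Lemma 3.1** *There are $\varepsilon_0,C_0>0$ with the following property. Let $D$ be a convex set with $B_L(z,\rho)\subset D\subset L$. Let $u\in P$, $x\in D$ and $y\in\Phi'(u)L$ have norms at most $\varepsilon_0$. Then some $x'\in D$ satisfies*

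$$\Phi'(u)(x'-x)=y,\qquad\|x'-x\|\le C_0\|y\|.$$

**Proof.** Since $Az=0$, for small $\varepsilon_0$ we have $\|\Phi'(u)(z-x)\|\le\gamma\rho/2$ and $t=2\|y\|/(\gamma\rho)\le1$. We may assume that $y\ne0$. The vector $y/t-\Phi'(u)(z-x)$ belongs to $\Phi'(u)L$ and has norm at most $\gamma\rho$. It therefore equals $\Phi'(u)\xi$ for some $\xi\in B_L(0,\rho)$. The point $x'=x+t(z+\xi-x)$ has the required properties. ∎

**Lemma 3.2** *The error bound (2.3) holds, and $u_\perp=O(\|\Phi(u)\|)$ as $u\in P$ tends to $0$.*

**Proof.** Set $F=P\cap L$, $G=(I-\Pi)\Phi$ and $Z=\{x\in F\mid G(x)=0\}$. Let $\omega(\delta)$ be the supremum of $\|\Phi'(u)-A\|$ over $P\cap B(0,\delta)$.

*Step 1.* For $x\in F$ near $0$,

$$\operatorname{dist}(x,Z)\le2C_0\|G(x)\|. \tag{3.3}$$

To see this, start from $x^0=x$ and apply Lemma 3.1, with $u=0$ and $D=F$, to solve $A(x^{i+1}-x^i)=-G(x^i)$. While the points remain in $B(0,\delta)$, the Mean-Value Theorem gives $\|G(x^{i+1})\|\le C_0\omega(\delta)\|G(x^i)\|$. Fix $\delta$ so small that this factor is at most $1/2$ and the lemma applies. For $x$ close enough to $0$, the points then remain in the ball, and they converge to a point of $Z$ within $2C_0\|G(x)\|$ of $x$.

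*Step 2.* We show that $\Phi=0$ on $Z$ near $0$. Take $\delta$ so small that (3.3) holds on $F\cap B(0,\delta)$, that $\omega=\omega(\delta)\le1/(8C_0)$, and that $\|\Pi(x)-\Pi\|\le1/2$ on $F\cap B(0,\delta)$. For such $x$ and for $\xi\in L$, we have $\Pi\Phi'(x)\xi=(\Pi-\Pi(x))\Phi'(x)\xi$, and hence

$$\|\Phi'(x)\xi\|\le2\|G'(x)\xi\|. \tag{3.4}$$

Let $x\in Z\cap B(0,\delta)$, $x\neq0$, and let $h\in(0,1)$. From $G(x)=G(0)=0$ and $(I-\Pi)Ax=Ax$ we get $\|Ax\|\le\omega\|x\|$, and then $\|G((1-h)x)\|\le2\omega h\|x\|$. By (3.3), some $x_h\in Z$ lies within $h\|x\|/2$ of $(1-h)x$. Thus

$$\|x_h\|\le(1-h/2)\|x\|,\qquad x_h-x=O(h).$$

Since $G(x_h)=G(x)$, we have $G'(x)(x_h-x)=o(h)$. By (3.4), $\Phi(x_h)=\Phi(x)+o(h)$ as $h\to0$.

Consequently, for any $\mu>0$, the function $\|\Phi(\cdot)\|-\mu\|\cdot\|$ cannot attain its maximum over the compact set $Z\cap B(0,\delta)$ at a nonzero point. That maximum is therefore $0$. Letting $\mu\to0$ proves the claim.

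*Step 3.* Let $u\in P$ tend to $0$. By (R4) with $w=0$, some $x\in F$ satisfies $\|u-x\|\le\ell\|u_\perp\|$. Steps 1 and 2 then give $\widehat u\in U\cap L$ with

$$\|u-\widehat u\|\le C(\|\Phi(u)\|+\|u_\perp\|). \tag{3.5}$$

As $\Pi A\widehat u=0$, estimate (3.2) yields

$$c\|u_\perp\|\le\|\Pi A(u-\widehat u)\|\le\|\Phi(u)\|+o(\|u-\widehat u\|).$$

Together with (3.5), this proves both assertions. ∎

The next lemma controls the step even when the linearized system is inconsistent.

**Lemma 3.3** *For $u\in P$ near $0$ and $b$ near $0$, the step $v(u,b)$ exists, and*

$$\|v(u,b)\|\le C(\|\Phi(u)\|+\|b\|). \tag{3.6}$$

**Proof.** Write $J=\Phi'(u)$ and $\nu=\|\Phi(u)\|+\|b\|$. Take any $w\in P$ such that $v=w-u$ is no worse than $v=0$ in (1.2). Then $\|J(w-u)\|\le2\nu$. We construct $w^2\in P$ with $Jw^2=Jw$ and $\|w^2-u\|\le C\nu$, where $C$ does not depend on $w$.

By (3.2) and Lemma 3.2,

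$$c\|w_\perp\|\le\|\Pi(u)Jw\|\le2\nu+\|J\|\|u_\perp\|\le C\nu.$$

So $w_\perp$ is small, although $w$ itself may be far from $u$.

Consider the closed convex set $D=(P\cap(w+L))-w_\perp\subset L$. By (R4), each point of $B_L(z,2\rho)$ lies within $\ell\|w_\perp\|$ of $D+w_\perp$, and hence of $D$. For small $\nu$, this gives $B_L(z,2\rho)\subset D+B_L(0,\rho)$. Comparing support functions, we obtain $B_L(z,\rho)\subset D$.

Again by (R4), there is $w^1\in D+w_\perp$ with $\|w^1-u\|\le C\nu$. The vector $y=J(w-w^1)$ belongs to $JL$, and $\|y\|\le C\nu$. Apply Lemma 3.1 with $x=w^1-w_\perp$, and set $w^2=x'+w_\perp$. This point is as required.

Hence the infimum in (1.2) does not change when the constraint $\|v\|\le C\nu$ is added, and so it is attained in that ball. The solution set of (1.2) is thus nonempty, closed and convex, and its minimal-norm element satisfies (3.6). ∎

**Theorem 3.1** *Let $P$ be closed and convex, and let $\Phi$ be differentiable near $\bar u\in U$ and satisfy (2.1). Assume that $\bar u$ is regular along some subspace, and fix $\eta\in[0,1)$.*

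*Then there is $C>0$ such that, for each $u^0\in P$ sufficiently near $\bar u$ and any errors with $\eta_k\le\eta$, the iteration (1.3) is well-defined and converges at least R-linearly to some $u^*\in U$. For all $k$,*

$$\|u^k-u^0\|\le C\|\Phi(u^0)\|, \tag{3.7}$$

$$\|u^{k+1}-u^*\|\le C\big(\eta_k+\|u^k-u^*\|^\tau\big)\|u^k-u^*\|. \tag{3.8}$$

*In particular, the exact method has Q-order $1+\tau$. It converges quadratically if $\Phi'$ is Lipschitz-continuous on $P$ near $\bar u$.*

**Proof.** Let $u\in P$ be near $\bar u$, let $J=\Phi'(u)$, and let $\widehat u$ be a nearest point of $U$. Since $\widehat u-u$ is feasible in (1.2), estimates (2.1) and (2.3) give

$$\|\Phi(u)+Jv(u,0)\|\le\|\Phi(u)+J(\widehat u-u)\|\le C\|\Phi(u)\|^{1+\tau}.$$

The vector $Jv(u,b)$ is the projection of $-\Phi(u)-b$ onto the closure of the convex set $J(P-u)$. Hence $\|Jv(u,b)-Jv(u,0)\|\le\|b\|$. Using (3.6) and (2.1), we find $\delta,C_1>0$ such that, for $u\in P\cap B(\bar u,\delta)$ and $\|b\|\le\|\Phi(u)\|$,

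$$\|v(u,b)\|\le C_1\|\Phi(u)\|,\qquad\|\Phi(u+v(u,b))\|\le\|b\|+C_1\|\Phi(u)\|^{1+\tau}. \tag{3.9}$$

The rest is the usual argument for nonisolated solutions; compare [10]. Set $\kappa=(1+\eta)/2$, and reduce $\delta$ so that $\eta+C_1\|\Phi(u)\|^\tau\le\kappa$ on $P\cap B(\bar u,\delta)$. Suppose that

$$\|u^0-\bar u\|+\frac{C_1}{1-\kappa}\|\Phi(u^0)\|\le\delta.$$

By induction, the iterates stay in $B(\bar u,\delta)$, satisfy (3.7), and obey $\|\Phi(u^{k+1})\|\le\kappa\|\Phi(u^k)\|$. Summing the steps shows that they converge to some $u^*\in U$, with

$$\|u^k-u^*\|\le\frac{C_1}{1-\kappa}\|\Phi(u^k)\|.$$

Also $\|\Phi(u^k)\|\le C\|u^k-u^*\|$. These two estimates and (3.9) give (3.8). ∎

By Proposition 2.1(a), Theorem 3.1 contains [12, Theorem 4.1] and shows that hemistability is superfluous there for every closed convex $P$. In that case the proof is akin to the strong uniqueness argument of [13]. Taking $P=L=\mathbb R^p$ recovers [12, Proposition 3.1] and the constant rank case. The next example needs an intermediate subspace.

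**Example 3.1** Let $P=\mathbb R^4_+$, $\bar u=0$, $g(u)=u_1-u_2+u_1^2$, and

$$\Phi(u)=\big(g(u),\ u_3+u_4-g(u)^2,\ u_3u_4\big).$$

Then $U=\{(t,t+t^2,0,0)\mid t\ge0\}$, so semistability fails. The rank of $\Phi'(u)$ is $2$ at $\bar u$ and $3$ when $u_3\ne u_4$. With $w=u+v$, the first two linearized equations imply $w_3+w_4=-g(u)^2$. The linearized system therefore has no solution in $P$ whenever $g(u)\ne0$.

However, $\bar L=\mathbb R^2\times\{0\}$, and $\Phi'(u)\bar L$ is always one-dimensional. By Proposition 2.1(c) and Theorem 3.1, the exact method converges locally quadratically.

A piecewise smooth extension is suggested at the end of [12, Section 4]. We obtain one that allows nonisolated solutions. Assumption (3.10) below is a form of the condition used in [9] for the Levenberg–Marquardt and LP-Newton methods.

**Corollary 3.1** *Let $\Phi(u)\in\{\Phi^1(u),\dots,\Phi^m(u)\}$ for $u\in P$ near $\bar u$. Suppose that each system $\Phi^j(u)=0$, $u\in P$, satisfies the assumptions of Theorem 3.1 at $\bar u$ with the same $\tau$, and that*

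$$\Phi(u)=O(\|\Phi^j(u)\|)\quad\text{as } u\in P\text{ tends to }\bar u,\quad j=1,\dots,m. \tag{3.10}$$

*At $u^k$, take the exact step for any $\Phi^j$ with $\Phi^j(u^k)=\Phi(u^k)$. If $u^0\in P$ is sufficiently near $\bar u$, the iterates converge to a solution of (1.1) with Q-order $1+\tau$.*

**Proof.** By (3.9) for $\Phi^j$ and by (3.10),

$$\|u^{k+1}-u^k\|\le C\|\Phi(u^k)\|,\qquad\|\Phi(u^{k+1})\|\le C\|\Phi(u^k)\|^{1+\tau}.$$

As before, the iterates converge to some $u^*$, with $\|u^k-u^*\|\le C\|\Phi(u^k)\|$. Every $\Phi^j$ used infinitely often vanishes at $u^*$. Hence $u^*\in U$ by (3.10), and $\|\Phi(u^k)\|\le C\|u^k-u^*\|$ for large $k$. The Q-order follows. ∎

Condition (3.10) is automatic for the complementarity reformulation $\Phi(x,y)=(H(x)-y,\min\{x,y\})$ on the nonnegative orthant, with its natural smooth selections.

## 4 The polyhedral case: a necessary and sufficient condition

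For polyhedral $P$, the subproblem (1.2) is always solvable, because $\Phi'(u)(P-u)$ is closed.

**Theorem 4.1** *Let $P$ be polyhedral, and let $\Phi$ be real-analytic near $\bar u\in U$. The following properties are equivalent.*

*(a) The rank condition (2.5) holds.*

*(b) The solution $\bar u$ is regular along some subspace.*

*(c) There are $\eta,C>0$ such that every sequence (1.3) with $\eta_k\le\eta$, and with $u^0\in P$ sufficiently near $\bar u$, converges to a solution and satisfies (3.7).*

*(d) The Abadie condition (2.4) holds, and all solutions sufficiently near $\bar u$ are robustly hemistable.*

*Each of them implies the error bound (2.3) and local quadratic convergence of the exact method.*

Property (d) is a counterpart, for nonisolated solutions, of the pair "semistability and hemistability". It is purely qualitative, yet it forces a rank identity and a quadratic rate.

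For the proof, let $\bar u=0$, $L=\bar L$ and $r=\dim AL$. Define $\Pi$ and $K$ as in Section 3. Relation (3.1) remains valid, since it used only (R1). By (2.6), the cone $K$ is pointed.

For a $q\times p$ matrix $J$, let $\sigma(J)$ be the $(r+1)$-st largest singular value of the restriction $J|_L$, or $0$ if there is none. The function $\sigma$ is $1$-Lipschitz, and $\sigma(J)=0$ exactly when $\dim JL\le r$.

For $J$ near $A$, let $\Pi_J$ be the orthogonal projector that annihilates precisely the span of the $r$ leading left singular vectors of $J|_L$. Then $\Pi_J\to\Pi$ as $J\to A$, and

$$\|\Pi_JJ(x-x_\perp)\|\le\sigma(J)\|x\|\quad\forall\,x\in\mathbb R^p. \tag{4.1}$$

If $\sigma(J)>0$, there is a unit singular vector $\xi_J\in L$ with $\|\Pi_JJ\xi_J\|=\|J\xi_J\|=\sigma(J)$.

The next lemma says that $J\xi_J$ and $-J\xi_J$ cannot both be produced by short feasible steps.

**Lemma 4.1** *There is $C_2>0$ such that the following hold for all $J$ near $A$, with $\sigma=\sigma(J)$.*

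*(i) If $x\in T$ and $Jx=0$, then $\|x_\perp\|\le C_2\sigma\|x\|$.*

*(ii) Suppose that $\sigma>0$ and that $\widehat u,w^+,w^-\in T$ satisfy $J(w^\pm-\widehat u)=\pm\varepsilon J\xi_J+e$ for some $\varepsilon>0$ and $e\in\mathbb R^q$. Then*

$$\varepsilon\le C_2\left(\frac{\|e\|+\|\widehat u_\perp\|}{\sigma}+\|w^+-\widehat u\|+\|w^--\widehat u\|\right). \tag{4.2}$$

**Proof.** By (3.1), there is $c>0$ such that $\|\Pi_JJx\|\ge c\|x\|$ for $x\in K$ and $J$ near $A$. With (4.1), this gives (i).

For (ii), let $\Delta=\|w^+-\widehat u\|+\|w^--\widehat u\|$. Add the two equations, apply $\Pi_J$, and use (4.1) to get

$$c\|w^+_\perp+w^-_\perp\|\le2\|e\|+2\|J\|\|\widehat u_\perp\|+\sigma\Delta.$$

Since $K$ is closed, convex and pointed, $\|w^+_\perp\|\le C\|w^+_\perp+w^-_\perp\|$. The equation for $w^+$ and (4.1) give

$$\varepsilon\sigma\le\|e\|+\|J\|\big(\|w^+_\perp\|+\|\widehat u_\perp\|\big)+\sigma\Delta.$$

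Combining the three estimates proves (4.2). ∎

**Proof of Theorem 4.1.** Proposition 2.1(c) shows that (a) implies (b). Theorem 3.1 and Lemma 3.2 show that (b) implies (c) and the final assertion.

Assume (c). Passing to the limit in (3.7) gives (2.3). For $x\in T\cap\ker A$ and small $t>0$, we have $tx\in P$ and $\Phi(tx)=o(t)$, so $x\in T_U(0)$. The reverse inclusion always holds, and thus (2.4) follows. Estimate (3.7) with $k=1$ gives robust hemistability of all nearby solutions. So (c) implies (d).

It remains to derive (a) from (d).

*Step 1: two special cases.* If $T\cap\ker A=\{0\}$, then $L\subset T$ and $A$ is injective on $L$, so (2.5) holds.

If $T\subset\ker A$, then $L=\operatorname{span}T$ and $T_U(0)=T$. Suppose that $\Phi|_L$ is not identically zero near $0$. Its lowest-order nonzero homogeneous Taylor term vanishes on $T_U(0)=T$. This is impossible, since $T$ has interior in $L$. Hence $\Phi|_L=0$ near $0$, and (2.5) holds again.

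We exclude these cases from now on. Choose $c_1>0$ such that

$$V=\{a\in T\mid\|a\|\le1,\ \|Aa\|\ge2c_1\}$$

has nonempty interior in $\operatorname{span}T$. Choose $\delta,\Lambda>0$ such that, on $B(0,\delta)$, the set $P$ coincides with $T$, the mapping $\Phi$ is analytic, and $\Phi'$ is $\Lambda$-Lipschitz. Reduce $\delta$ so that $\Lambda\delta\le c_1$ and Lemma 4.1 applies to every $\Phi'(u)$ with $\|u\|\le\delta$.

*Step 2: constructing the errors.* Let $\widehat u\in U\cap B(0,\delta/2)$, $a\in V$ and $0<d\le\delta/2$. Set $u=\widehat u+da$, $J=\Phi'(u)$ and $\sigma=\sigma(J)$. Then $u\in P$ and $\|\Phi(u)\|\ge c_1d$.

Suppose that $\sigma>0$ and that some points $\widetilde w^\pm\in P$ satisfy $J(\widetilde w^\pm-\widehat u)=\pm\varepsilon J\xi_J+e$. Define $b^\pm=-\Phi(u)-J(\widetilde w^\pm-u)$. Then

$$\|b^\pm\|\le\Lambda d^2+\varepsilon\sigma+\|e\|. \tag{4.3}$$

With $b=b^\pm$, problem (1.2) has optimal value zero. Therefore the points $w^\pm=u+v(u,b^\pm)$ satisfy $Jw^\pm=J\widetilde w^\pm$, and (4.2) holds for them.

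*Step 3: an arc of solutions.* Take a unit vector $z$ in the relative interior of $T\cap\ker A$. By (2.4), the point $(0,z)$ lies in the closure of the locally semianalytic set $\{(t,x)\mid t>0,\ tx\in U\}$. The curve selection lemma [17] states that a point in the closure of a semianalytic set is the endpoint of an analytic arc in that set. We thus obtain an analytic arc $\widehat u(s)\in U$, $s\ge0$, such that $\widehat u(0)=0$ and

$$\frac{\widehat u(s)}{\|\widehat u(s)\|}\to z,\qquad z^s:=\frac{\widehat u'(s)}{\|\widehat u'(s)\|}\to z\quad\text{as } s\to0+.$$

An analytic function $\phi$ with $\phi(0)=0$ has, for small $s>0$, the same sign as $\phi'$ and satisfies $|\phi(s)|\le2s|\phi'(s)|$. Apply this to the functions $\langle g_i,\widehat u(s)\rangle$ and to the coordinates of $\widehat u(s)_\perp$. It follows that $z^s\in T$ and $\|\widehat u(s)_\perp\|\le Cs\|z^s_\perp\|$.

Write $J_s=\Phi'(\widehat u(s))$ and $\sigma_s=\sigma(J_s)$. Since $J_sz^s=0$, Lemma 4.1(i) gives

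$$\|\widehat u(s)_\perp\|\le Cs\,\sigma_s. \tag{4.4}$$

Moreover, $\langle g_i,z\rangle>0$ for $i\notin I_0$. Hence there is $R>0$ such that $\xi+Rz^s\in T$ for all unit $\xi\in L$ and all small $s>0$.

*Step 4: $\sigma_s=0$ for all small $s>0$.* Suppose that $\sigma_s>0$ along a sequence $s\to0$. Note that $\sigma_s\to0$. Fix $a\in V$, and fix $\theta>0$ with $\Lambda\theta\le1/2$ and $4C_2R\Lambda\theta\le1$.

Use Step 2 with $\widehat u=\widehat u(s)$ and $d=\theta\sigma_s$. As $\|J-J_s\|\le\Lambda d$, we have $\sigma_s/2\le\sigma\le2\sigma_s$. Take

$$\widetilde w^\pm=\widehat u+\varepsilon(\pm\xi_J+Rz^s),\qquad e=\varepsilon R(J-J_s)z^s.$$

These points belong to $P$ if $\varepsilon(1+R)\le\delta/2$. Also $\|e\|\le\varepsilon R\Lambda d$, and so $C_2\|e\|/\sigma\le\varepsilon/2$.

Let $\eta$ be given by Definition 2.1 at $\bar u$. By (4.3),

$$\|b^\pm\|\le\big(\Lambda d+\varepsilon(2/\theta+R\Lambda)\big)d.$$

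We can thus fix $\varepsilon>0$, independently of $s$, so that $\|b^\pm\|\le\eta c_1d\le\eta\|\Phi(u)\|$ for small $s$. Since $u\to0$, robust hemistability of $\bar u$ gives $w^\pm-\widehat u\to0$. By (4.4), $\|\widehat u_\perp\|/\sigma\to0$. In the limit, (4.2) reads $\varepsilon\le\varepsilon/2$, a contradiction.

*Step 5: leaving the solution set.* Fix a small $s>0$ and set $\widehat u=\widehat u(s)$. This solution is robustly hemistable, with some constant $\eta$. By Step 4 and (4.4), $\sigma(\Phi'(\widehat u))=0$ and $\widehat u\in L$. In addition, $\langle g_i,\widehat u\rangle>0$ for $i\notin I_0$. So we can fix $\varepsilon>0$ such that $\widehat u+B_L(0,\varepsilon)\subset P$ and $2\varepsilon\Lambda\le\eta c_1$.

Let $a\in V$, and suppose that $\sigma=\sigma(\Phi'(\widehat u+da))>0$ along a sequence $d\to0+$. Use Step 2 with $\widetilde w^\pm=\widehat u\pm\varepsilon\xi_J$ and $e=0$. Since $\sigma\le\Lambda d$, estimate (4.3) gives $\|b^\pm\|\le\eta\|\Phi(u)\|$ for small $d$. Robust hemistability of $\widehat u$ implies that $w^\pm\to\widehat u$. The right-hand side of (4.2) then tends to $0$, again a contradiction.

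Hence, for each $a\in V$, all minors of order $r+1$ of $\Phi'(\widehat u+da)|_L$ vanish for small $d>0$. By analyticity, they vanish for all $d\in[0,\delta/2]$. They therefore vanish on $\widehat u+(\delta/2)V$, a set with interior in $\operatorname{span}T$, and so on all of $\operatorname{span}T\cap B(0,\delta)$.

Thus $\dim\Phi'(u)L\le r$ for $u\in P$ near $0$. The opposite inequality holds by continuity, which proves (2.5). ∎

## 5 The role of the assumptions

The first example shows that [12, Theorem 4.1] becomes false if semistability is merely replaced by (2.3). It also satisfies the assumptions of [12, Theorem 5.1], so the projected Gauss–Newton method converges locally on it.

**Example 5.1** Let $u=(x,y,s_1,s_2)$, $P=\mathbb R^2\times\mathbb R^2_+$, $\bar u=0$, $h=y-x^2$, and

$$\Phi(u)=(h,\ xh^2+s_1,\ s_1+s_2).$$

The matrix $A$ has full row rank. The error bound holds because $\operatorname{dist}(u,U)\le|h|+s_1+s_2$ on $P$.

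If $h\ne0$, the linearized system has exactly one solution in $P$, given by

$$v=(x,\ 2x^2-h,\ -s_1,\ -s_2).$$

If $h=0$, it is solved by $v=(0,0,-s_1,-s_2)$. So $\bar u$ is hemistable.

For $h\ne0$, the new iterate has $x^+=2x$ and $h^+=-x^2$. The exact method therefore diverges to infinity from every starting point with $xh\ne0$. Here $\dim\Phi'(u)\bar L$ equals $1$ at $\bar u$ and $2$ when $h\ne0$.

For nonpolyhedral sets, (R4) cannot be omitted from Theorem 3.1.

**Example 5.2** Let $P=\{u\in\mathbb R^3\mid u_1\ge0,\ u_3\ge0,\ u_1u_3\ge u_2^2\}$, the cone of positive semidefinite $2\times2$ matrices. Let $\Phi(u)=(u_2+u_2^2,\ u_3)$ and $\bar u=(1,0,0)$. Conditions (R1)–(R3) hold with $L=\ker A=\mathbb R\times\{0\}$, and so does (2.3).

For $u\in P$ near $\bar u$ with $u_2\ne0$, the linearized equations for $w=u+v$ read

$$w_2=\frac{u_2^2}{1+2u_2},\qquad w_3=0.$$

No point of $P$ satisfies them. However, the residual tends to zero along $(w_2^2/t,\,w_2,\,t)\in P$ as $t\to0+$. Thus (1.2) with $b=0$ has no solution.

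**Remark 5.1** The following simple cases, all with $\bar u=0$, show that Theorem 4.1 needs the errors, the Abadie condition and analyticity.

For $P=\mathbb R^2$ and $\Phi(u)=(u_1,u_1u_2)$, the exact step $(-u_1,0)$ reaches a solution, although (2.5) fails. If $u_1\neq0$, the error $b=(0,\eta u_1)$ changes the step to $(-u_1,-\eta)$. So (2.5) characterizes robust convergence; it is not necessary for the exact method alone.

For $P=\mathbb R$ and $\Phi(u)=u^2$, the solution is robustly hemistable, but (2.4) and (2.5) fail.

Finally, let $P=\mathbb R^2_+$ and $\Phi(u)=u_1-\psi(u_1-u_2)$, where $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. This mapping is $C^\infty$ and satisfies (2.4), but (2.5) fails. Where $u_1\le u_2$, we have $\Phi'(u)=(1,0)$. Where $u_1>u_2$, we have $\|u\|=O(|\Phi(u)|)$, both partial derivatives are positive, and (1.2) has a solution with $u_2+v_2=0$. In both regions (3.6) holds near $0$, so (d) is satisfied.
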